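\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F_\zeta}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\Hn}[1]{\Vert #1\Vert_{\cH}}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\wn}{w_{\mathrm{norm}}}
\newcommand{\wb}{w_{\mathrm{band}}}
\newcommand{\wh}{w_{\mathrm{ball}}}

\title{Optimal non-asymptotic confidence regions on RKHS.\\
The standard Sobolev space under an arbitrary bias assumption.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamboa and Roustant built confidence regions for a function of $\cH^1(0,1)$,
observed on a random design, from an upper confidence bound on its norm. They
assume that the relative remainder of its spectral expansion is bounded by a
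known sequence $\zeta$. Under this assumption alone, we determine the best
possible precision of a norm bound, of a confidence band and of a confidence
ball. Our upper and lower bounds hold for every $\zeta$ and down to exponentially
small error probabilities. They agree up to universal factors in the precision
and in the sample size. We also give a simpler region, with explicit constants,
in a general reproducing kernel Hilbert space (RKHS).
\end{abstract}

\section{Introduction}

An unknown function $f$ is evaluated without noise at independent points
$X_1,\dots,X_n$ with distribution $\mu$. From these values we want to compute a
set of functions $\Omega(\alpha)$ such that
$\p(f\in\Omega(\alpha))\ge1-\alpha$. How small can this set be?

When $f$ belongs to a RKHS $\cH$, any upper confidence bound on $\Hn f$ yields
such a set. Cs\'aji and Horv\'ath \cite{CH22,CH26} follow this route in
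Paley--Wiener spaces, where the norm is an $L^2$ norm. Gamboa and Roustant
\cite{GR} treat $\cH^1(0,1)$, where the norm involves a derivative that may not
be observed. Their main results, Propositions 3 and 4 of \cite{GR}, assume that
the frequencies above $N$ carry at most a known fraction $\zeta(N)$ of
$\Hn f^2$. This defines a cone of functions, in the spirit of \cite{Cones}.
With $h=\log(1/\alpha)/n$, their margins are at least of order $\sqrt h$, however
fast $\zeta$ decreases. They find the resulting regions too conservative, and
they leave general kernels as an open problem. More recently, Wenzel, Tokmak and
Fiedler \cite{WTF} estimated RKHS norms by extrapolation along quasi-uniform
designs, without a finite-sample guarantee.

Related questions have been studied for balls of finite smoothness. Krieg, Novak
and Sonnleitner \cite{KNS} found the optimal expected errors of approximation and
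integration from i.i.d.\ points in Sobolev spaces. Kunsch and Rudolf \cite{KR}
found the optimal dependence on $\alpha$ for integration when the points can be
chosen.

We solve the problem of \cite{GR} for an arbitrary non-increasing $\zeta$, up to
universal factors in the precision and in $n$. The answer is governed by the
solution $\rho$ of
\[
 \sum_{N=1}^{n}\frac1{N^2}\log_+\frac{\rho}{\zeta(N)}=h .
\]
Relative to $\Hn f$, the best confidence ball has radius $\sqrt\rho$ and the best
band has half-width $\sqrt{h\rho}$. The best relative margin for $\Hn f^2$ is
$\sqrt{h^3\rho}\,\big(1+\sum_{N\le1/h}\sqrt{N\zeta(N)}\big)$. For
$\zeta(N)=(N+1)^{-q}$ this margin is $h^{\min(q,(q+3)/2)}$, with an extra
logarithm at $q=3$. The margin of \cite[Proposition 3]{GR} is at best
$h^{q/(2q+6)}$. For faster decay of $\zeta$, the optimal regions can shrink
exponentially fast.

The sum above is a truncated form of the logarithmic integral in Beurling's
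quasianalyticity theorem, see \cite[Chapter VII]{Koosis}, and we borrow two tools
from that theory. The upper bound spreads smallness from one scale to the next,
as Borichev, Nazarov and Sodin do in \cite{BNS}. We combine this with a local
scale that depends on the design, as in \cite{KNS}. The lower bound starts from
Ingham's bump function \cite{Ingham}. Since the cone need not contain any nonzero
function vanishing on an interval, the bump must then be replaced by a random
trigonometric polynomial.

Section~\ref{s:gen} sets the framework and gives an explicit region in a general
RKHS. Section~\ref{s:sob} contains the main results,
Propositions~\ref{p:up} and~\ref{p:low}. Section~\ref{s:ex} gives examples and a
comparison with \cite{GR}, and Section~\ref{s:con} concludes. Two technical
lemmas are proved in the appendices.

\section{General framework}\label{s:gen}

\subsection{The bias assumption}

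Let $\cH$ be a separable RKHS with a bounded measurable kernel $K$, and write
$K_x=K(x,\cdot)$. The formula $\langle g_1,Tg_2\rangle_\cH=\int g_1g_2\,d\mu$
defines a trace class operator $T$. We assume that $\cH$ has an orthonormal basis
$(e_\ell)_{\ell\ge0}$ of eigenvectors of $T$, with eigenvalues
$\nu_0\ge\nu_1\ge\dots>0$. Let $P_N$ be the orthogonal projection onto
$V_N=\mathrm{Span}(e_0,\dots,e_N)$ and let $R_N(f)=\Hn{f-P_Nf}^2$. Given a
non-increasing sequence $\zeta:\mathbb N\to(0,1]$, the bias assumption is that $f$
belongs to
\[
 \cF=\{f\in\cH:\ R_N(f)\le\zeta(N)\Hn f^2\ \text{ for all }N\ge0\}.
\]

The minimal norm interpolant $\hat f$ is the orthogonal projection of $f$ onto
$\mathrm{Span}(K_{X_1},\dots,K_{X_n})$. Let $C(x)$ be the squared distance from
$K_x$ to this span. As $f-\hat f$ is orthogonal to the span, we have the
classical relations
\begin{equation}\label{e:power}
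 \Hn f^2=\Hn{\hat f}^2+\Hn{f-\hat f}^2,\qquad
 |f(x)-\hat f(x)|\le\Hn{f-\hat f}\sqrt{C(x)}.
\end{equation}

\subsection{An explicit region in a general RKHS}

The conclusion of \cite{GR} asks for non-asymptotic deviation bounds for
estimators of the plug-in type $\Hn{\hat f}^2$. We obtain one by comparing an
expected random projection with a resolvent. Such comparisons are known for
sub-Gaussian sketches \cite{DLLM}, and a related induction is used for randomly
pivoted Cholesky in \cite{CETW}. Define
\[
 \tau_0=0,\qquad A_i=(\mathrm{Id}+\tau_iT)^{-1},\qquad
 \kappa_i=\sup_x\langle K_x,A_iK_x\rangle_\cH,\qquad
 \tau_{i+1}=\tau_i+1/\kappa_i .
\]

\begin{prop}[Plug-in confidence region]\label{p:gen}
Let $\alpha\in(0,1)$ and let $k,m$ be positive integers with $km\le n$. Put
$\gamma_\ell=(1+\tau_m\nu_\ell)^{-1}$ and suppose that
\[
 \theta:=\alpha^{-1/k}\Big(\gamma_0+\sum_{N\ge0}\zeta(N)(\gamma_{N+1}-\gamma_N)\Big)<1.
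\]
Then for every $f\in\cF$, with probability at least $1-\alpha$,
\[
 \Hn{\hat f}^2\le\Hn f^2\le\frac{\Hn{\hat f}^2}{1-\theta}
 \quad\text{and}\quad
 |f(x)-\hat f(x)|\le\Hn{\hat f}\sqrt{\frac{\theta\,C(x)}{1-\theta}}
 \quad\text{for all }x.
\]
\end{prop}

\begin{proof}
Let $Q_i$ be the orthogonal projection onto the functions vanishing at
$X_1,\dots,X_i$. We claim that $\E\Hn{Q_ig}^2\le\langle g,A_ig\rangle_\cH$ for all
$g\in\cH$. This holds for $i=0$. Assume it for $i$, and let
$u=A_{i+1}g/\kappa_i$. We have
$Q_{i+1}g=Q_{i+1}Q_i\big(g-u(X_{i+1})K_{X_{i+1}}\big)$. Conditioning on $X_{i+1}$
gives
\begin{align*}
 \E\Hn{Q_{i+1}g}^2
 &\le\langle g,A_ig\rangle_\cH-2\int u\,A_ig\,d\mu+\kappa_i\int u^2d\mu\\
 &\le\langle g,(A_i-A_iA_{i+1}T/\kappa_i)g\rangle_\cH
 =\langle g,A_{i+1}g\rangle_\cH .
\end{align*}
The second line uses that the operators commute, that $0\le A_{i+1}\le A_i$, and
the resolvent identity. This proves the claim. Summation by parts now gives
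\[
 \E\Hn{Q_mf}^2\le\gamma_0\Hn f^2+\sum_{N\ge0}(\gamma_{N+1}-\gamma_N)R_N(f)
 \le\alpha^{1/k}\theta\Hn f^2 .
\]
Take $k$ disjoint groups of $m$ points. If $\Hn{f-\hat f}^2>\theta\Hn f^2$, the
same inequality holds for the interpolant of each group. By Markov's inequality
and independence, this has probability at most $\alpha$. We conclude with
\eqref{e:power}.
\end{proof}

Since $\tau_m\ge m/\sup_xK(x,x)$, we have $\theta\to0$ as $m\to\infty$ whenever
$\zeta$ tends to zero.

\section{Optimal derivative-free confidence regions in $\cH^1(0,1)$}\label{s:sob}

From now on $\mu$ is uniform on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm, and
$\cH=\cH^1(0,1)$ with $\Hn f^2=\|f\|^2+\|f'\|^2$. Let $\varphi_0=1$,
$\varphi_\ell(x)=\sqrt2\cos(\pi\ell x)$ for $\ell\ge1$, $\lambda_\ell=\pi^2\ell^2$
and $c_\ell(f)=\int_0^1f\varphi_\ell$. Then $\nu_\ell=(1+\lambda_\ell)^{-1}$, the
space $V_N$ consists of the cosine polynomials of degree at most $N$, and
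$R_N(f)=\sum_{\ell>N}(1+\lambda_\ell)c_\ell(f)^2$. Thus $f\in\cF$ is assumption
(25) of \cite{GR}. We fix $0<\alpha\le1/3$ and put
\[
 L=\log(1/\alpha)\ge1,\qquad h=L/n,\qquad H=\lfloor1/h\rfloor .
\]
The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\subsection{Measuring the precision of a region}

Let $\wn$ be the infimum of the numbers $w$ for which some statistic $U$ satisfies
\[
 \p\big(\Hn f^2\le U\le(1+w)\Hn f^2\big)\ge1-\alpha\qquad\text{for all }f\in\cF.
\]
Let $\wb$ be the infimum of the numbers $w$ for which some centre $\tilde f$ and
some radius $z$, both computed from the data, satisfy
\[
 \p\big(\|f-\tilde f\|_\infty\le z\le w\Hn f\big)\ge1-\alpha
 \qquad\text{for all }f\in\cF .
\]
Define $\wh$ in the same way with $\Hn{f-\tilde f}$. We will express these
quantities through
\begin{gather}
 \rho(y)=\max\Big\{r\in(0,1]:\ \sum_{1\le N\le y}\frac1{N^2}
   \log_+\frac r{\zeta(N)}\le\frac Ly\Big\}\qquad(y\ge1),\label{e:rho}\\
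 \sigma=h^{3/2}\,\Sigma,\qquad \Sigma=1+\sum_{N=1}^{H}\sqrt{N\zeta(N)} .\notag
\end{gather}
When $r=\rho(y)$ is fixed, we write $\omega(N)=\log_+(r/\zeta(N))$, a
non-decreasing sequence, and $N(t)=\inf\{N\ge1:\omega(N)>t\}$. We will use the
elementary bounds
\begin{equation}\label{e:sums}
 \frac1{2N}\le\sum_{j=N}^{2N}j^{-2}\le\sum_{j\ge N}j^{-2}\le\frac2N .
\end{equation}
Together with \eqref{e:rho}, they imply
\begin{equation}\label{e:omega}
 \omega(N)\le2NL/y\qquad(1\le N\le y/2).
\end{equation}

\subsection{A multiscale estimator}\label{s:est}

Let $C_1=2^{31}$ and $\eta=2^{-13}$. In this subsection $y=n/C_1$, and we assume
that $y\ge2L$ and $r:=\rho(y)<1$. A power of two means a number $2^i$ with
$i\in\mathbb Z$. Let $M$ and $\delta$ be the powers of two such that
\[
 n/64<M\le n/32,\qquad 8L\le M\delta<16L .
\]
Then $256h\le\delta\le1024h<1$. We first select the frequencies at which the bias
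assumption will be used.

\begin{lem}[Choice of scales]\label{l:scales}
There are a finite set $\cK\subset\{1,2,4,\dots\}$ and powers of two
$(d_k)_{k\in\cK}$ such that $N_k:=\eta k/d_k$ is a positive integer and
\[
 \max(8k/M,\ \delta/k)\le d_k\le\delta,\qquad
 \zeta(N_k)\le re^{-21(k-1)},\qquad \sum_{k\in\cK}d_k\ge\delta .
\]
In particular, $\eta\le N_k\delta\le\eta k^2$.
\end{lem}

\begin{proof}
Put $t_k=21(k-1)$. The $k\in\{1,2,4,\dots\}$ with $N(t_k)\le y$ form a finite
initial segment, and we consider only these. Since $r<1$, equality holds in the
constraint of \eqref{e:rho}. By \eqref{e:sums},
\[
 C_1h=\int_0^\infty\sum_{N\le y:\ \omega(N)>t}N^{-2}\,dt\le\sum_k\frac{42k}{N(t_k)} .
\]
Let $d_k$ be the largest power of two not exceeding $\min(\delta,\eta k/N(t_k))$.
Then $N_k$ is a power of two and $N_k\ge N(t_k)$, which gives the bound on
$\zeta(N_k)$. If $d_k<\delta$, then
$d_k\ge\eta k/(2N(t_k))\ge\eta k/(2y)\ge8k/M$.

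Suppose that $d_k=\delta$ for some $k$. Take the first such $k$ and set
$\cK=\{k\}$. The bound $d_k\ge8k/M$ follows from $M\delta\ge8$ if $k=1$, and from
$d_k\ge2d_{k/2}$ otherwise. If there is no such $k$, then
$\sum_kd_k\ge\eta C_1h/84\ge3\delta$. We discard the $k$ with $d_k<\delta/k$,
which reduces this sum by at most $2\delta$.
\end{proof}

\paragraph{A penalty adapted to the design.}
Here we use only the first $n'=\lceil n/2\rceil\ge16M$ points. The dyadic
subintervals of $[0,1]$ of length $1/M$ are called \emph{cells}, and those of
length $\delta$ are called \emph{windows}. A dyadic interval of length at least
$\delta$ is \emph{good} if at least half of its cells contain one of
$X_1,\dots,X_{n'}$, and \emph{bad} otherwise. Let $\cS$ be the family of good
dyadic intervals of length greater than $\delta$ that have a bad half. With
$k_*=\min\cK$ and $N_*=N_{k_*}$, define the quadratic forms
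\begin{gather*}
 D_I(v)=\int_I\big(2v^2/\delta+\delta v'^2\big),\qquad
 \Psi(g)=\frac1\delta\sum_{I\in\cS}e^{2M|I|}D_I(g-P_{N_*}g),\\
 \Phi(g)=\sum_{k\in\cK}e^{20k}R_{N_k}(g)+e^{4k_*}\Psi(g).
\end{gather*}

\begin{lem}[Sampling inequality]\label{l:samp}
If $[0,1]$ is good, every $g\in\cH$ vanishing at $X_1,\dots,X_{n'}$ satisfies
\[
 \Hn g^2+h^{-1}\|g\|_\infty^2+h^{-2}\|g\|^2\lesssim\Phi(g).
\]
\end{lem}

\begin{proof}
Write $\|v\|_I=\sup_I|v|$ and $[v]^2=\sum_W\|v\|_W^2$, where $W$ runs over the
windows. Then $\|v\|_\infty\le[v]$ and $\|v\|^2\le\delta[v]^2$. Also
$\|v\|_W^2\le\int_W(v^2/\delta+2|vv'|)\le D_W(v)$. From the cosine expansion we
deduce
\begin{align}
 [g-P_Ng]^2\le D_{[0,1]}(g-P_Ng)&\le\eta^{-2}\delta R_N(g)
   &&\text{if }N\delta\ge\eta,\label{e:A}\\
 [(P_Ng)^{(k)}]^2\le(\pi N)^{2k}(2+\pi^2N^2\delta^2)\frac{\|g\|^2}{\delta}
   &\le(3\pi N)^{2k}[g]^2&&\text{if }N\delta\le\eta k^2.\label{e:B}
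\end{align}

\emph{Good windows.} Fix a good window $W$. Given a threshold $t$, call a cell of
$W$ \emph{marked} if $|g|\le t$ at one of its points. We start with $t=0$, so
that at least half of the cells are marked. We run through $k\in\cK$ in
decreasing order, each time raising $t$ to
\[
 t'=e^{4k}\big(t+\|g-P_{N_k}g\|_W\big)+(e\eta/N_k)^k\|(P_{N_k}g)^{(k)}\|_W .
\]
At step $k$, a \emph{block} is a run of $b=Md_k$ consecutive cells of $W$. Since
$8k$ divides $b$, Lemma~\ref{l:loc} in Appendix A shows that $|g|\le t'$ on every
block with at least $b/4$ marked cells. Such a block exists because $W$ can be
tiled by blocks.

If all blocks have this property, then $\|g\|_W\le t'$. Otherwise, sliding a
block one cell at a time, we find one with exactly $b/4$ marked cells. Raising
$t$ to $t'$ then marks at least $3b/4$ new cells. This second case cannot occur
at every step, because $\frac34M\sum_kd_k>M\delta/2$. Hence $\|g\|_W$ is at most
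the final threshold. The elements of $\cK$ smaller than $k$ sum to less than $k$,
so
\[
 \|g\|_W\le\sum_{k\in\cK}\Big(e^{8k}\|g-P_{N_k}g\|_W
   +(e^5\eta/N_k)^k\|(P_{N_k}g)^{(k)}\|_W\Big).
\]
We have $3\pi e^5\eta<1/5$. Minkowski's inequality, \eqref{e:A} and \eqref{e:B}
give
\begin{equation}\label{e:good}
 \Big(\sum_{W\text{ good}}\|g\|_W^2\Big)^{1/2}
 \le\frac{\sqrt\delta}\eta\sum_{k\in\cK}e^{8k}\sqrt{R_{N_k}(g)}+\frac14[g].
\end{equation}

\emph{Bad windows.} The smallest good dyadic interval containing a bad window
belongs to $\cS$. Let $I\in\cS$ have length $2^s\delta$, $s\ge1$, and put
$k_I=N_*|I|/\eta\ge2^sk_*$. The ratio $M|I|/k_I=Md_{k_*}/k_*$ is a power of two
and is at least $8$. Lemma~\ref{l:loc} with $t=0$ gives
\[
 \|g\|_I\le e^{4k_I}\|g-P_{N_*}g\|_I+(e\eta/N_*)^{k_I}\|(P_{N_*}g)^{(k_I)}\|_I .
\]
The interval $I$ contains $2^s$ windows, and $2^se^{8k_I}\le e^{2M|I|}$. Dyadic
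intervals of the same length do not overlap. Using \eqref{e:B} for each $s$, we
get
\[
 \Big(\sum_{W\text{ bad}}\|g\|_W^2\Big)^{1/2}
 \le\sqrt{\delta\Psi(g)}+\Big(\sum_{s\ge1}2^s(3\pi e\eta)^{2^{s+1}}\Big)^{1/2}[g]
 \le\sqrt{\delta\Psi(g)}+\frac14[g].
\]
We add \eqref{e:good} and absorb $[g]/2$ into the left-hand side. This yields
$[g]^2\lesssim e^{-4k_*}\delta\,\Phi(g)$. As $\delta\asymp h$, the bounds on
$\|g\|_\infty$ and $\|g\|$ follow. Finally, $N_*\delta\le k_*^2$ gives
$\Hn g^2\le(1+\pi^2N_*^2)\delta[g]^2+R_{N_*}(g)\lesssim\Phi(g)$.
\end{proof}

\paragraph{Estimators of $f$ and of its norm.}
Suppose that $[0,1]$ is good. The form $\Phi$ is non-negative and continuous on
$\cH$. By Lemma~\ref{l:samp}, it is coercive on the functions vanishing at
$X_1,\dots,X_{n'}$. It therefore has a unique minimizer $\tilde f$ among the
functions that interpolate $f$ at these points, and orthogonality gives
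\begin{equation}\label{e:pyth}
 \Phi(f-\tilde f)=\Phi(f)-\Phi(\tilde f)\le\Phi(f).
\end{equation}
If $[0,1]$ is bad, we set $\tilde f=0$. The remaining points provide a
first-order correction, as is usual for quadratic functionals \cite{BR}:
\[
 \widehat S=\Hn{\tilde f}^2+\frac2{n-n'}\sum_{i>n'}u(X_i)\big(f(X_i)-\tilde f(X_i)\big),
 \qquad u=\sum_{\ell=0}^H(1+\lambda_\ell)c_\ell(\tilde f)\varphi_\ell .
\]
Both estimators depend only on the data, $\zeta$ and $\alpha$.

\subsection{Main results}

\subsubsection{Upper bounds}

\begin{prop}[Attainable precision]\label{p:up}
There are universal constants $c,r_0>0$ with the following property. Let
$n\ge2C_1L$ and $r=\rho(n/C_1)<1$. Suppose that $\Hn f\le B$ and that
$R_N(f)\le B^2\zeta(N)$ for all $N$. Then, with probability at least $1-\alpha$,
\begin{equation}\label{e:up}
 \big|\widehat S-\Hn f^2\big|\le cB^2\sigma\sqrt r,\qquad
 \|f-\tilde f\|_\infty\le cB\sqrt{hr},\qquad \Hn{f-\tilde f}\le cB\sqrt r .
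\end{equation}
If moreover $r\le r_0$, then
\[
 \wn\lesssim\sigma\sqrt{\rho(n/C_1)},\qquad
 \wb\lesssim\sqrt{h\,\rho(n/C_1)},\qquad \wh\lesssim\sqrt{\rho(n/C_1)} .
\]
These bounds are attained by $U=\max(\widehat S,0)/(1-c\sigma\sqrt r)$, and by the
band and the ball with centre $\tilde f$ and radii $c\sqrt{hrU}$ and $c\sqrt{rU}$.
\end{prop}

\begin{proof}
By a union bound over its set of empty cells, a dyadic interval with $b$ cells is
bad with probability at most $2^be^{-n'b/(2M)}\le e^{-7b}$. So $[0,1]$ is bad
with probability at most $\alpha/4$, and $\p(I\in\cS)\le e^{-3M|I|}$. By
\eqref{e:A},
\[
 \E\Psi(f)\le\eta^{-2}R_{N_*}(f)\sum_{s\ge1}e^{-2^sM\delta}
 \le\frac\alpha4\,\eta^{-2}R_{N_*}(f).
\]
Thus, with probability at least $1-\alpha/2$, the interval $[0,1]$ is good and
$\Psi(f)\le\eta^{-2}R_{N_*}(f)$. On this event Lemma~\ref{l:scales} gives
$\Phi(f)\lesssim B^2r$. By Lemma~\ref{l:samp} and \eqref{e:pyth}, the error
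$g=f-\tilde f$ satisfies
\begin{equation}\label{e:g}
 \Hn g\lesssim B\sqrt r,\qquad\|g\|_\infty\lesssim B\sqrt{hr},\qquad
 \|g\|\lesssim Bh\sqrt r .
\end{equation}

We turn to $\widehat S$. For $1\le N\le H$ we have
$\Sigma\gtrsim N^{3/2}\sqrt{\zeta(N)}$. We apply this with $N=H$, and with
$N=\lfloor n/(2C_1L)\rfloor$, for which $r\le e\zeta(N)$ by \eqref{e:omega}.
Since also $\zeta\le1$, we obtain
\begin{equation}\label{e:sig}
 \sqrt{\zeta(H)}+\sqrt r\lesssim\sigma\lesssim1 .
\end{equation}
As $\langle P_H\tilde f,g\rangle_\cH=\int_0^1ug$, we have
\[
 \Hn f^2=\Hn{\tilde f}^2+2\int_0^1ug
   +2\langle\tilde f-P_H\tilde f,g\rangle_\cH+\Hn g^2 .
\]
Here $\Hn{\tilde f-P_H\tilde f}\le B\sqrt{\zeta(H)}+\Hn g$. By \eqref{e:g} and
\eqref{e:sig}, the last two terms are $O(B^2\sigma\sqrt r)$. Next, the
Cauchy--Schwarz inequality gives, for $i\ge0$,
\[
 \sum_{2^i<\ell\le2^{i+1}}(1+\lambda_\ell)|c_\ell(f)|
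 \lesssim B\,2^{3i/2}\sqrt{\zeta(2^i)}
 \lesssim B\sum_{2^{i-1}<N\le2^i}\sqrt{N\zeta(N)} .
\]
Summing over $2^i<H$, we get
$\|u\|_\infty\lesssim B\Sigma+H^{3/2}\Hn g\lesssim B\Sigma$. We now condition on
the first $n'$ points and apply Bernstein's inequality. With probability at least
$1-\alpha/2$, the empirical mean of $ug$ over the other points differs from
$\int_0^1ug$ by at most a universal multiple of
\[
 \|u\|_\infty\big(\|g\|\sqrt h+\|g\|_\infty h\big)\lesssim B^2\sigma\sqrt r .
\]
This proves \eqref{e:up}.

For $f\in\cF$ we may take $B=\Hn f$. By \eqref{e:sig} we can choose $r_0$ so that
$c\sigma\sqrt{r_0}\le1/2$. Then \eqref{e:up} implies
$B^2\le U\le(1+4c\sigma\sqrt r)B^2\le3B^2$, and the remaining assertions follow.
\end{proof}

\subsubsection{Lower bounds}

With probability much larger than $\alpha$, the design misses an interval of
length of order $h$. The next lemma hides a bump in this interval while
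respecting the bias assumption at all frequencies.

\begin{lem}[A hidden bump]\label{l:bump}
There is a universal constant $C_2$ with the following property. Let $n\ge L$,
$a=h/20$ and $r=\rho(C_2n)$. There are a function $\psi\in\cH$ and random
functions $v_0,v_1\in\cH$, each of which is independent of the design, such that:
\begin{itemize}
\item[(a)] $\|\psi\|_\infty\ge2\sqrt{ra}$, $\ 4\sqrt r\le\Hn\psi\lesssim\sqrt r$,
 and $c_\ell(\psi)\ge\frac12\sqrt{ra^3}$ for $0\le\ell\le1/a$;
\item[(b)] $\|v_i\|_\infty\le\frac18\sqrt{ra}$, $\ \Hn{v_i}\le\frac18\sqrt r$, and
 $|c_\ell(v_i)|\le\frac18\sqrt{ra^3}$ for all $\ell$ and $i=0,1$;
\item[(c)] $R_N(v_0)+R_N(\psi+v_1)\lesssim\zeta(N)$ for all $N\ge0$;
\item[(d)] $v_0$ and $\psi+v_1$ agree at $X_1,\dots,X_n$ with probability greater
 than $2\alpha$.
\end{itemize}
\end{lem}

\begin{proof}
We identify functions on $[0,1]$ with even $2$-periodic functions. Let $J$ be the
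probability density on $\mathbb R$ proportional to
$\prod_{i\ge1}\mathrm{sinc}^2(t\,i^{-5/4}/8)$, where
$\mathrm{sinc}\,t=(\sin t)/t$. Its Fourier transform vanishes outside
$[-\pi/2,\pi/2]$. For large $|t|$, a number of factors of order $|t|^{4/5}$ are
below $e^{-2}$. Hence $c_J=\int J(t)|t|e^{|t|^{3/4}}dt$ is finite. Put
\[
 C_3=1+10e^{10}c_J,\qquad k=\lceil C_4L\rceil,\qquad m=2\lceil C_3k/a\rceil .
\]
The universal constant $C_4\ge1$ will be taken large, and the hidden constants
below do not depend on it. We have $ma\le4C_3k$ and $40n\le m\le160C_3C_4n$. We
then choose $C_2\ge640$ so that $C_2n\ge2m$. By \eqref{e:omega},
$\omega(1)\le1$ and $\omega(m)\le L\le k$.

\emph{Step 1: the bump.} Let $\beta$ be the convolution of centred uniform
densities with the following half-widths: $a/32$ twice, $a/(16k)$ taken $k+1$
times, and $1/N(t)$ for each integer $1\le t<\omega(m)$. By \eqref{e:sums} and
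\eqref{e:rho},
\[
 \sum_t\frac1{N(t)}\le2\sum_{N\le2m}\frac{\omega(N)}{N^2}\le\frac{2h}{C_2}\le\frac a{16}.
\]
So $\beta$ is an even probability density supported in $[-a/4,a/4]$. Let
$\psi=\sqrt{ra^3}\,\beta$ on $[-1,1]$. Its mass and support give the lower bounds
on $\|\psi\|_\infty$ and $c_\ell(\psi)$ in (a). The lower bound on $\Hn\psi$
follows from $\|\psi\|_\infty\le\sqrt{a/4}\,\|\psi'\|$. Differentiating the
factors of half-width $a/(16k)$, we get
\begin{equation}\label{e:der}
 \|\psi^{(i)}\|_\infty\le16\sqrt{ra}\,(16k/a)^i\qquad(0\le i\le k+1).
\end{equation}
The Fourier transform of $\beta$ is a product of sinc functions. Let
$1\le N\le m$ and $\ell\ge N$. At least $\omega(N)-1$ of the integers $t$ satisfy
$N(t)\le N$, and each contributes a factor of modulus at most $1/\pi$ at the
frequency $\pi\ell$. Therefore
$c_\ell(\psi)^2\lesssim ra^3\min(1,(a\ell)^{-4})e^{-\omega(N)}$. We sum with the
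weights $1+\lambda_\ell$, and use $r\le e\zeta(1)\le e\zeta(0)$ for $N=0$. This
gives
\begin{equation}\label{e:tail}
 \Hn\psi^2\lesssim r,\qquad R_N(\psi)\lesssim\zeta(N)\quad(0\le N\le m),
\end{equation}
and completes the proof of (a).

\emph{Step 2: a nearby polynomial vanishing on the design.} Define
\[
 \Delta v(x)=\int J(t)\big(v(x)-v(x-t/m)\big)dt,\qquad
 \|v\|_*=\sup_x|v(x)|\,e^{(m\,\mathrm{dist}(x,2\mathbb Z))^{3/4}} .
\]
The operator $\Delta$ is a Fourier multiplier equal to $1$ at the frequencies
$\ell>m/2$. Hence $v-\Delta^kv\in V_{m/2}$ for even $v$. Subadditivity of
$t\mapsto t^{3/4}$ gives $\|\Delta v\|_*\le(c_J/m)\|v'\|_*$, and by iteration
$\|\Delta^kv\|_*\le(c_J/m)^k\|v^{(k)}\|_*$.

Let $Z\in V_n$ and the event $\mathcal E$ be as in Lemma~\ref{l:Z} of Appendix B.
On $\mathcal E$, define $\phi=\psi/Z$ on the support of $\psi$, and $\phi=0$
elsewhere. Cauchy's estimates give $|(1/Z)^{(i)}|\le e^{2L}(4k/a)^i$ on
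$[-a/4,a/4]$ for $i\le k$. By \eqref{e:der} and Leibniz's rule,
$\|\phi^{(k)}\|_\infty\le16\sqrt{ra}\,e^{2L}(20k/a)^k$. On the support of $\psi$,
the weight in $\|\cdot\|_*$ is at most $\exp((C_3k)^{3/4})$. Moreover
$20kc_J/(ma)\le e^{-10}$. For $C_4$ large, it follows that
\begin{equation}\label{e:Delta}
 \|\Delta^k\phi\|_*\le\sqrt{ra}\,e^{-9k},\qquad
 \|\Delta^k\psi\|_*\le\sqrt{ra}\,e^{-9k},\qquad
 \|\Delta^k\psi'\|_*\le\frac{16k}a\sqrt{ra}\,e^{-9k}.
\end{equation}
Put $\psi_0=\psi-\Delta^k\psi$ and $g=Z\cdot(\phi-\Delta^k\phi)$. Both belong to
$V_m$. The first is deterministic, and the second vanishes on the design. Their
difference is $\psi_0-g=Z\Delta^k\phi-\Delta^k\psi$. For $C_4$ large,
Lemma~\ref{l:Z} and \eqref{e:Delta} give, for $0\le j\le m$,
\begin{equation}\label{e:grid}
 |(\psi_0-g)(j/m)|\le2\sqrt{ra}\,e^{-9k+C_5L+C_5j^{2/3}-j^{3/4}}
 \le\sqrt{ra}\,e^{-6k}(1+j)^{-4}.
\end{equation}

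\emph{Step 3: masking the difference.} By the discrete cosine transform,
$v\mapsto(v(j/m))_{0\le j\le m}$ is a bijection from $V_m$ to $\mathbb R^{m+1}$,
and $|c_\ell(v)|\le\frac{\sqrt2}m\sum_j|v(j/m)|$ on $V_m$. Let $G\in V_m$ have
independent values $G(j/m)$, uniform on the centred intervals of half-widths
$\sqrt{ra}\,e^{-3k}(1+j)^{-2}$.

Fix a design in $\mathcal E$. By \eqref{e:grid}, the total variation distance
between the laws of $G$ and $G+\psi_0-g$ is at most
$\frac12e^{-3k}\sum_j(1+j)^{-2}\le0.1$. Given the design, we can thus couple two
copies $G_0,G_1$ of $G$ so that $G_0=G_1+\psi_0-g$ with probability at least
$0.9$. Outside $\mathcal E$ we take $G_0=G_1$ with the law of $G$. Set
\[
 v_0=G_0,\qquad v_1=G_1-\Delta^k\psi .
\]
The conditional law of each $v_i$ does not depend on the design. We have
$\psi+v_1-v_0=g$ with probability at least $0.81\alpha^{1/10}$, which exceeds
$2\alpha$ for $\alpha\le1/3$. This is (d).

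We have $|c_\ell(G)|\lesssim\sqrt{ra}\,e^{-3k}/m$ and $1/m\le a$. Summing over
$\ell\le m$ gives $\|G\|_\infty\lesssim\sqrt{ra}\,e^{-3k}$ and
$\Hn G^2\lesssim kre^{-6k}$. By \eqref{e:Delta}, the same three bounds hold for
$\Delta^k\psi$. This proves (b) for $C_4$ large, and also
$\Hn{v_i}^2\le re^{-k}\le\zeta(m)$. With \eqref{e:tail}, we get (c) for $N<m$.
For $N\ge m$ both remainders vanish, since $v_0$ and $\psi+v_1=\psi_0+G_1$ lie in
$V_m$.
\end{proof}

\begin{prop}[Optimality]\label{p:low}
For every $\zeta$, every $\alpha\le1/3$ and every $n\ge L$,
\[
 \wn\gtrsim\sigma\sqrt{\rho(C_2n)},\qquad
 \wb\gtrsim\sqrt{h\,\rho(C_2n)},\qquad \wh\gtrsim\sqrt{\rho(C_2n)} .
\]
\end{prop}

\begin{proof}
We first build a function $f_0$ whose norm is sensitive to the bump. Let
$2^{i_0}\le H<2^{i_0+1}$. Put $z_i=\sqrt{\zeta(2^{i+1})}$ for $0\le i\le i_0$, and
$z_{i_0+1}=0$. Define $c_0(f_0)=2$ and
\[
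 c_\ell(f_0)=\frac{z_i-z_{i+1}}{2\sqrt{2^i(1+\lambda_\ell)}}
 \qquad(2^i\le\ell<2^{i+1},\ 0\le i\le i_0),
\]
the other coefficients being zero. All coefficients are non-negative, and the
degree of $f_0$ is at most $2H\le1/a$. The $i$-th block has norm
$(z_i-z_{i+1})/2$ in $\cH$. By the triangle inequality, $R_N(f_0)\le\zeta(N)/4$
for all $N$. Summation by parts gives
\begin{equation}\label{e:f0}
 \sum_\ell(1+\lambda_\ell)c_\ell(f_0)\gtrsim1+\sum_{i\le i_0}2^{3i/2}(z_i-z_{i+1})
 \gtrsim1+\sum_{i\le i_0}2^{3i/2}z_i\gtrsim\Sigma .
\end{equation}

With the notation of Lemma~\ref{l:bump}, let $F_0=f_0+\varepsilon v_0$ and
$F_1=f_0+\varepsilon(\psi+v_1)$. For a small universal $\varepsilon>0$,
properties (a)--(c) give $1\le\Hn{F_i}\le3$ and $R_N(F_i)\le\zeta(N)$. Hence
$F_i\in\cF$. By (a) and (b),
\[
 \|F_1-F_0\|_\infty\ge\varepsilon\sqrt{ra},\qquad\Hn{F_1-F_0}\ge\varepsilon\sqrt r .
\]
They also give $\Hn{\psi+v_1}\ge\Hn{v_0}$ and
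$c_\ell(\psi+v_1-v_0)\ge\frac14\sqrt{ra^3}$ for $\ell\le1/a$. Therefore, by
\eqref{e:f0},
\[
 \Hn{F_1}^2-\Hn{F_0}^2\ge2\varepsilon\langle f_0,\psi+v_1-v_0\rangle_\cH
 \gtrsim\sigma\sqrt r .
\]

Consider a procedure with precision $w$ for one of the three problems. Each $F_i$
is independent of the design, so the procedure fails on $F_i$ with probability at
most $\alpha$. By (d), with positive probability it receives the same data from
$F_0$ and $F_1$ and succeeds on both. For a norm bound, this gives
$\Hn{F_1}^2\le U\le(1+w)\Hn{F_0}^2$, so that $9w\ge\Hn{F_1}^2-\Hn{F_0}^2$. For a
band or a ball, the corresponding distance between $F_0$ and $F_1$ is at most
$2z\le6w$. The three bounds follow.
\end{proof}

\section{Examples and comparisons}\label{s:ex}

\subsection{Polynomial and exponential bias}

In this subsection the constants may depend on the exponents $q$, $b$ and $p$.

\begin{cor}\label{c:ex}
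Let $\alpha\le1/3$ and let $h=\log(1/\alpha)/n$ be small enough.
\begin{itemize}
\item[(i)] If $\zeta(N)=(N+1)^{-q}$ with $q>0$, then $\wh\asymp h^{q/2}$,
$\wb\asymp h^{(q+1)/2}$ and
\[
 \wn\asymp\begin{cases}h^q&\text{if }q<3,\\ h^3\log(1/h)&\text{if }q=3,\\
 h^{(q+3)/2}&\text{if }q>3.\end{cases}
\]
\item[(ii)] If $\zeta(N)=\exp(-N^b)$, each of the three precisions $w$ satisfies
$\log(1/w)\asymp\min(n^b,h^{-b/(1-b)})$ for $0<b<1$, and $\log(1/w)\asymp n^b$
for $b\ge1$.
\end{itemize}
\end{cor}

\begin{proof}
Let $y\asymp n$. In case (i), \eqref{e:omega} gives
$\rho(y)\le e\zeta(\lfloor y/(2L)\rfloor)\lesssim h^q$. For $r=(2x)^{-q}$ with
$x\ge1$, the sum in \eqref{e:rho} is at most
$q\sum_NN^{-2}\log_+(N/x)\lesssim1/x$. Hence $\rho(y)\asymp h^q$. Moreover
$\Sigma\asymp\sum_{N\le H}N^{(1-q)/2}$.

In case (ii), take $r=\exp(-x^b)$ with $x\ge1$. The sum in \eqref{e:rho} vanishes
if $x\ge y$. It is $\gtrsim x^{b-1}$ if $x\le y/4$, and it is $\lesssim x^{b-1}$
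if $b<1$. This gives the stated order for $\log(1/\rho(y))$. The factors $h$ and
$\sigma$ contribute only $O(\log(1/h))$, which is negligible. In both cases we
conclude with Propositions~\ref{p:up} and~\ref{p:low}.
\end{proof}

Proposition 3 of \cite{GR} divides an estimate of $\Hn{P_Nf}^2$ by
$1-\zeta(N)-t$, where $t\gtrsim N^3\sqrt h$. In case (i) its relative margin is
therefore at least of order $h^{q/(2q+6)}$. For $q=1$ this is $h^{1/8}$, whereas
the optimal order is $h$.

Proposition 4 of \cite{GR} assumes in addition that
$|c_\ell(f)|\le A\lambda_\ell^{-p}$ for $\ell\ge1$, with $p>1$. Its margin is at
least of order $\sqrt h$. This additional assumption alone gives
$R_N(f)\le c_pA^2(N+1)^{3-4p}$ for some constant $c_p$. Thus \eqref{e:up} applies
with $\zeta(N)=(N+1)^{3-4p}$ and $B^2=\Hn f^2+c_pA^2$. With probability at least
$1-\alpha$, we obtain
\[
 \Hn f^2\le\frac{\widehat S+\epsilon c_pA^2}{1-\epsilon}\le\Hn f^2+4\epsilon B^2,
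 \qquad \epsilon=c\sigma\sqrt r\asymp h^{\min(4p-3,\,2p)},
\]
with an extra factor $\log(1/h)$ in $\epsilon$ when $p=3/2$. For the value
$p=5/2$ used in the experiments of \cite{GR}, the margin is of order $h^5$.

\subsection{A numerical comparison}

For moderate sample sizes, Proposition~\ref{p:gen} is the one to use. In
$\cH^1(0,1)$, the function $A_iK_x$ is the reproducing kernel for the squared
norm $\|g'\|^2+s^2\|g\|^2$, where $s=\sqrt{1+\tau_i}$. Its value at $x$ is
$\cosh(sx)\cosh(s(1-x))/(s\sinh s)$. Hence $\tau_1=\tanh1$ and
\[
 \tau_{i+1}=\tau_i+s\tanh s\ge\tau_i+\sqrt{\tau_i}.
\]
This gives $\tau_m\ge m^2/5$, by direct computation for $m\le5$ and then by
induction.

Take $\zeta(N)=1/(N+1)$, $n=1000$ and $\alpha=0.1$, as in Table 1 of \cite{GR}.
We have $\gamma_N=\Gamma(N)$ with $\Gamma(x)=1-\tau_m/(1+\tau_m+\pi^2x^2)$, so
\[
 \sum_{N\ge0}\zeta(N)(\gamma_{N+1}-\gamma_N)\le\int_0^\infty\frac{\Gamma'(x)}x\,dx
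 \le\frac{\pi^2}{2\sqrt{\tau_m}} .
\]
With $k=2$ and $m=500$ we get $\theta<0.07$. The upper confidence bound on
$\Hn f$ then never exceeds $1.04\,\Hn f$. The half-width of the band never
exceeds $0.28\,\Hn f\sqrt{C(x)}$. At this sample size, Proposition 3 of \cite{GR}
does not apply. The best bound reported there for Proposition 4 is $2.22$, for a
true norm of $1.56$.

\section{Conclusion and perspectives}\label{s:con}

Propositions~\ref{p:up} and~\ref{p:low} identify the best precision of
derivative-free confidence regions in $\cH^1(0,1)$, jointly in the sample size,
the confidence level and the bias sequence. The two bounds differ by constant
factors, in front and in the argument of $\rho$. When $\zeta$ decreases
exponentially, they therefore give the order of the exponent but not its
constant. The upper bounds on the three precisions also require $\rho$ to be
below a universal threshold.

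The universal constants are far too large for numerical use.
Proposition~\ref{p:gen} has small explicit constants and covers general kernels,
but we do not claim that it is optimal. It remains to find a practical version of
the multiscale estimator, and a counterpart of \eqref{e:rho} for other kernels
and in higher dimension.

\subsection*{Appendix A. A local interpolation inequality}

The following lemma is a discrete Remez-type inequality with a remainder. Cells
are defined in Section~\ref{s:est}, and $\|v\|_I=\sup_I|v|$.

\begin{lem}\label{l:loc}
Let $k\ge1$ be an integer and let $I$ be a union of $b$ consecutive cells, where
$8k$ divides $b$. Let $g$ be continuous on $I$, and suppose that at least $b/4$ of
these cells contain a point where $|g|\le t$. Then for every $v\in C^k(I)$,
\[
 \|g\|_I\le e^{4k}\big(t+\|g-v\|_I\big)+(e|I|/k)^k\|v^{(k)}\|_I .
\]
\end{lem}

\begin{proof}
Write $b=8kd$ and keep every $2d$-th of the cells in question. This gives $k$
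points where $|g|\le t$, at mutual distances at least $(2d-1)/M\ge|I|/(8k)$. The
sup norms on $I$ of the associated Lagrange polynomials have sum
\[
 \Lambda\le\sum_{i=1}^k\frac{(8k)^{k-1}}{(i-1)!\,(k-i)!}
 =\frac{(16k)^{k-1}}{(k-1)!}\le16^{k-1}e^k\le e^{4k}-1 .
\]
The remainder formula for Lagrange interpolation gives
$\|v\|_I\le\Lambda(t+\|g-v\|_I)+|I|^k\|v^{(k)}\|_I/k!$. We add $\|g-v\|_I$ and use
$k!\ge(k/e)^k$.
\end{proof}

\subsection*{Appendix B. The polynomial vanishing on the design}

Let $s(x)=\sin(\pi x/2)$ and
\[
 Z(x)=\prod_{i=1}^n\Big(1-\frac{s(x)^2}{s(X_i)^2}\Big)
     =\prod_{i=1}^n\frac{\cos\pi x-\cos\pi X_i}{1-\cos\pi X_i}.
\]
This function belongs to $V_n$, vanishes on the design and equals $1$ at $0$.

\begin{lem}\label{l:Z}
There is a universal constant $C_5$ with the following property. Let
$m\ge n\ge L$ and $a=h/20$. On an event $\mathcal E$ of probability at least
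$0.9\,\alpha^{1/10}$, we have $|Z(z)|\ge e^{-2L}$ for all complex $z$ with
$|z|\le a/2$, and
\[
 |Z(j/m)|\le\exp\big(C_5(L+j^{2/3})\big)\qquad(j=0,\dots,m).
\]
\end{lem}

\begin{proof}
All the $X_i$ exceed $a$ with probability $(1-a)^n\ge e^{-2na}=\alpha^{1/10}$. We
condition on this event, so that the $X_i$ are independent and uniform on
$[a,1]$.

For $|z|\le a/2$ we have $|s(z)|\le\sinh(\pi a/4)\le0.8a$, while $s(X_i)\ge X_i$.
Hence $|Z(z)|\ge\exp(-2a^2\sum_iX_i^{-2})$. The variable $a^2\sum_iX_i^{-2}$ has
mean $na=L/20$. By Markov's inequality, the first assertion fails with
probability at most $0.05$.

For $x\in(0,1]$ let $Y(t)=\log|1-s(x)^2/s(t)^2|$, $0<t\le1$. If $t>2x$, then
$|Y(t)|\lesssim x^2/t^2$. If $t\le2x$, the identity
$s(t)^2-s(x)^2=s(t-x)s(t+x)$ and the bounds $t\le s(t)\le\pi t/2$ give
\[
 \Big(\frac{t-x}{\pi x}\Big)^2\le e^{Y(t)}\le\Big(\frac{\pi x}t\Big)^2 .
\]
Rescaling $t$ by $x$, we deduce that $\int_0^1Y^2e^{Y_+/4}\lesssim x$.

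The classical formula $\int_0^1\log|\xi-\cos\pi t|\,dt=-\log2$, valid for
$|\xi|\le1$, shows that $\int_0^1Y=0$. Thus $\E Y(X_1)=-(1-a)^{-1}\int_0^aY$. If
$x\ge2a$, then $s(x)^2\ge2s(a)^2$, so $Y\ge0$ on $(0,a]$ and this mean is
non-positive. If $x<2a$, it is $O(a)$ by the Cauchy--Schwarz inequality.

Using $e^\xi\le1+\xi+\xi^2e^{\xi_+}$ and independence, we obtain a universal $c'$
such that
\[
 \E|Z(x)|^\vartheta\le\exp\big(c'\vartheta L+c'\vartheta^2nx\big)
 \qquad(0<\vartheta\le1/4).
\]
Take $x=j/m$ with $j\ge1$, so that $nx\le j$, and take $\vartheta=1/(4\sqrt j)$.
If $C_5\ge c'$, Markov's inequality shows that the bound on $|Z(j/m)|$ fails with
probability at most $\exp(c'-C_5j^{1/6}/4)$. For $C_5$ large, these probabilities
sum to at most $0.05$.
\end{proof}

\end{document}
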